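\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Selection-based Decentralized Swarm Learning Finds the Global Best without Global Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Swarm learning escapes poor local optima by steering devices toward the best model found so far. In a serverless network with heterogeneous data, no device can tell which model that is. A recent proposal weights neighbors' models by a softmax of the local validation loss and expects this neighbor-best rule to stand in for the global best. This paper proves that it does, if each device samples one model from a high-temperature softmax instead of averaging. The result covers directed graphs, arbitrary bounded non-convex losses and arbitrary heterogeneity, and no loss value is ever exchanged. We identify the objective that the swarm minimizes. It carries a bias that push-sum weights cannot remove and local temperatures can. On balanced networks with constant escape probability, $K$ devices with mixing time $s$ resolve loss gaps of order $\sqrt{s/K}$, which is the worst-case limit of the rule in polynomial time, up to logarithms. Combined with restarts and local training, the rule brings every device close to the global optimum, with a linear speedup of the search. With one model per device, selection works on tori of every dimension at least two, and it fails on the ring at every temperature.
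\end{abstract}

\begin{IEEEkeywords}
Distributed swarm learning, local validation, heterogeneous data, directed networks, global non-convex optimization, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}
A large edge network can try many models at once, which is valuable when the loss is non-convex. The benefit is lost unless the network can recognize the best model and spread it. Distributed swarm learning (DSL) does this by scoring all models on a shared dataset \cite{dsl,cbdsl}. A serverless network has no such dataset, and under heterogeneous data its devices disagree about which model is best.

Yao \emph{et al.} \cite{source} address this in their CD-DSL framework. Each device scores its neighbors' models on its own data and weights them by a softmax. The authors expect that, as these local judgments accumulate, the neighbor-best model will approximate the global best and guide the swarm to the global optimum. Their analysis does not establish this. It treats the swarm terms as a perturbation and reaches a heterogeneity-dependent neighborhood of a stationary point. The expectation is also far from obvious, because the model with the lowest average loss may be nobody's favorite.

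Existing global guarantees concern other mechanisms. Consensus-based optimization weights particles by a common objective \cite{cbo}, and its decentralized version is analyzed by comparison with consensus points weighted by that objective \cite{coc}. FedCBO uses private losses, and its mean-field analysis sends each cluster to its own minimizer \cite{fedcbo}. Distributed annealing gives asymptotic guarantees for smooth losses \cite{anneal}. Gibbs algorithms reproduce centralized learning by passing probability measures between clients \cite{gibbs}.

The closest work is on imitation and population genetics. Imitation finds the best option when all agents have the same mean rewards \cite{ckv,szl}. For location-dependent fitness, the strong-migration limit yields a Perron-weighted average when a fixed number of populations become infinitely large \cite{nagylaki}. There are also approximations for island models \cite{wg} and results for the complete graph \cite{kmn}. On general graphs, coalescing walks give the derivative of a two-type fixation probability at zero selection \cite{ma}. Scaling limits are known for payoffs shared by all nodes, on lattices \cite{cdp} and under selection of order $1/K$ \cite{chen}. Swarm learning needs a guarantee for a finite directed graph, many competing models and unrelated private losses.

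This paper gives such a guarantee. We keep the softmax weights of \cite{source} and use them as sampling probabilities, which leads to selection-based decentralized swarm learning (SDSL). The contributions are the following.

\begin{enumerate}
\item We prove that one-hop selection with local validation acts as a global evaluator (Theorem~\ref{th:select}). Device $i$ enters the evaluation with weight proportional to $\pi_i\eta_i/\tau_i$, where $\pi_i$ is its Perron weight, $\eta_i$ an escape probability and $\tau_i$ its temperature.
\item We prove last-iterate convergence of every device to a near-global optimum, uniformly in time (Theorem~\ref{th:global}). The search has a linear speedup in $K$. With several models per device, the result holds on every strongly connected network (Corollary~\ref{cor:rate}).
\item On vertex-transitive networks, one model per device suffices whenever two random walks mix before they meet (Theorem~\ref{th:meet}). This includes the two-dimensional torus.
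\item We show that the temperature, running time and resolution in Theorem~\ref{th:select} are optimal for this rule in the worst case, up to logarithms (Theorem~\ref{th:lower}). We also show that the rule fails on the ring.
\end{enumerate}

The proofs use two classical tools: the duality between the voter model and coalescing walks \cite{liggett}, and perturbed test functions \cite{kushner}. The main step is to make every error proportional to the mass of the set of models under study. This lets us follow rare models among any number of competitors, under selection much stronger than $1/K$.

\noindent\emph{Notations:} $\one$ is the all-one vector, $\mathbf I$ the identity, $\|\cdot\|$ the Euclidean or spectral norm, and $\Ind(\cdot)$ an indicator. The constants $c,C>0$ are universal. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

\section{SDSL: Selection-based Decentralized Swarm Learning}
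This section states the problem, defines the selection rule and its effective objective, and gives the algorithm.

\subsection{Problem Formulation}
There are $K\ge2$ devices on a strongly connected directed graph. Device $i$ has a private measurable loss $f_i:\mathcal W\to[0,1]$ on an arbitrary model space, such as its validation error. The goal is to minimize
\begin{equation}
F(w)=\frac1K\sum_{i=1}^Kf_i(w).
\end{equation}
We assume no smoothness, convexity or similarity of the $f_i$.

The row-stochastic matrix $\bA=(a_{ij})$ has $a_{ij}>0$ exactly when $j=i$ or $i$ receives from $j$. Let $\pi$ be its stationary distribution, $m=\max_i\pi_i$ and $\pi_{\min}=\min_i\pi_i$. We call $\bA$ \emph{balanced} if it is doubly stochastic, so that $m=1/K$. We call it \emph{vertex-transitive} if it is invariant under a transitive group of permutations, which implies that it is balanced.

A \emph{walk} jumps according to $\bA$ at the rings of a rate-one Poisson clock. Its transition matrix is $\mathbf R_t=e^{t(\bA-\mathbf I)}$. The mixing time is
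\begin{equation}\label{eq:s}
s=\min\Big\{t\ge1:\ \max_{i,j}\Big|\frac{R_t(i,j)}{\pi_j}-1\Big|\le\frac1K\Big\}.
\end{equation}
The maximum in \eqref{eq:s} is nonincreasing in $t$.

\subsection{Neighbor-Best Selection}
Device $i$ holds a model $w_i$, a temperature $\tau_i$ and an independent rate-one Poisson clock. When its clock rings, it replaces $w_i$ by $w_j$ with probability
\begin{equation}\label{eq:rule}
p_{ij}=\frac{a_{ij}\exp(-f_i(w_j)/\tau_i)}{\sum_ka_{ik}\exp(-f_i(w_k)/\tau_i)} .
\end{equation}
For uniform neighborhood weights and a common temperature, these are the weights of \cite{source}. The neighbor-best model there is the mean $\sum_jp_{ij}w_j$ of this draw. Averaging cannot select for general losses. For example, let the common loss vanish only at $\pm1$, and let half of a complete network hold each of these points. Then the mean is $0$ at every temperature.

Under $\Prob_i$, let $Y_t,Y'_t$ be independent walks whose starting points are drawn independently from row $i$ of $\bA$. Let $M=\inf\{t\ge0:Y_t=Y'_t\}$. The \emph{escape probability} of device $i$ is
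\begin{equation}
\eta_i=\Prob_i(M>s)>0 .
\end{equation}
With $\tau=\min_i\tau_i$, define
\begin{equation}\label{eq:weights}
\kappa=\sum_i\pi_i\eta_i\frac{\tau}{\tau_i},\quad
\omega_i=\frac{\pi_i\eta_i\tau}{\kappa\tau_i},\quad
F_\omega=\sum_i\omega_if_i .
\end{equation}
We will see that the swarm minimizes $F_\omega$. The factor $\eta_i$ appears because a device has no influence when the models it compares are copies of each other.

We have $F_\omega=F$ whenever $\tau_i\propto\pi_i\eta_i$. This covers a common temperature on a vertex-transitive network. Scaling all temperatures by one factor leaves $\kappa$ and $\omega$ unchanged.

Each device can measure its own $\eta_i$. Give the devices distinct tags and copy tags with probabilities $a_{ij}$ for time $s$. Traced backward, tags follow walks that are independent until they meet. So $\eta_i$ is the probability that two independent draws from row $i$ carry different tags.

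\subsection{Algorithm Implementation}
As in particle swarm optimization, each device keeps a historical best, called its \emph{incumbent}, and an \emph{explorer}. Let $\nu$ be an initialization law. Let $\Psi_i$ be any randomized local update at device $i$, such as a stochastic gradient step, with fresh randomness at each call. A velocity can be included in the model.

Algorithm~\ref{alg} alternates training for time $H\in\{0,1,2,\dots\}$ with selection for time $T$. A message consists of a model together with a step counter or one bit. The margin $\Delta$ keeps small selection errors from accumulating over rounds.

\begin{algorithm}[t]
\caption{SDSL}\label{alg}
\begin{algorithmic}[1]
\REQUIRE arbitrary incumbents; $\{\tau_i\}$, $H$, $T$, $\Delta$
\FOR{each round $r=1,2,\dots$, at every device $i$}
\STATE draw an independent explorer from $\nu$;
\STATE for time $H$, at each ring: copy the explorer of $j$ with probability $a_{ij}$, and apply $\Psi_i$ unless it has already received $H$ updates;
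\STATE by an independent fair coin, set $w_i$ to the incumbent or to the explorer, and mark an explorer as new;
\STATE for time $T$, run \eqref{eq:rule} with the loss $\frac12f_i(w)+\Delta\,\Ind(w\text{ is new})$;
\STATE store $w_i$ as the incumbent and erase its mark.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To sample from \eqref{eq:rule}, a device can draw $j$ from row $i$, accept it with probability $e^{-f_i(w_j)/\tau_i}$, and repeat until it accepts. For $\tau_i\ge10$ this takes fewer than $1.2$ evaluations on average.

\section{Theoretical Analysis}
Write $\beta=1/\tau$. For a function $G$ of $\bw=(w_1,\dots,w_K)$, let $\nabla_{ij}G$ be its change when $w_i$ is replaced by $w_j$. Selection only copies the initial models, so it is a finite Markov chain. Its generator, and the generator at infinite temperature, are
\[
\cL G=\sum_{i,j}p_{ij}\nabla_{ij}G,\qquad \cL_0G=\sum_{i,j}a_{ij}\nabla_{ij}G .
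\]
Let $\mu=\sum_i\pi_i\delta_{w_i}$, with initial value $\mu_0$. Let $\bar F$ be the mean of $F_\omega$ under $\mu$, and $\bar F_S$ its conditional mean on a set $S$. We use four elementary facts.

\textbf{Softmax expansion.} Let $\beta\le1/10$ and $y_{ij}=\tau_i^{-1}\sum_ka_{ik}(f_i(w_k)-f_i(w_j))$. By Jensen's inequality and Hoeffding's lemma, $\log(p_{ij}/a_{ij})$ lies in $[y_{ij}-\beta^2/8,\,y_{ij}]$. Its absolute value is at most $\beta$. Hence
\begin{equation}\label{eq:exp}
|p_{ij}-a_{ij}|\le2\beta a_{ij},\quad |p_{ij}-a_{ij}(1+y_{ij})|\le\beta^2a_{ij}.
\end{equation}

\textbf{Exponential bound.} If $\theta\ge0$ and $\theta|\nabla_{ij}G|\le1$ for all $i,j$, then
\begin{equation}\label{eq:mgf}
\cL e^{-\theta G}\le e^{-\theta G}\Big(-\theta\cL G+\theta^2\sum_{i,j}p_{ij}(\nabla_{ij}G)^2\Big).
\end{equation}

\textbf{Meeting bound.} Suppose a walk has law at most $\lambda\pi$ throughout an interval of length $t$. Fix a path with at most $J$ jumps in that interval. The two can first coincide at the start, at a jump of the path, or at a jump of the walk. The walk enters any given site at expected rate at most $\lambda m$. Therefore
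\begin{equation}\label{eq:hit}
\Prob(\text{the walk meets the path})\le\lambda m(1+J+t).
\end{equation}

\textbf{Duality.} For bounded functions $g_i$ with $g_i(x,x)=0$, put
\begin{equation}\label{eq:D}
D_t(\bw)=\sum_i\frac{\pi_i}{\tau_i}\,\E_i\big[g_i(w_{Y_t},w_{Y'_t});\,M>t\big].
\end{equation}
For $k\ne l$, applying $\cL_0$ to $g_i(w_k,w_l)$ in the variable $\bw$ is the same as applying, in the variable $(k,l)$, the generator of two walks killed when they meet. Hence
\begin{equation}\label{eq:dual}
\cL_0D_t=\partial_tD_t .
\end{equation}

\subsection{Local Validation Acts as Global Evaluation}
The drift of $\mu(S)$ depends on where the models are, and it can have the wrong sign. A small correction removes this dependence.

\begin{lemma}[Corrected mass]\label{lem}
Let $10s\le\tau\le1/m$ and $T=\tau^2/(40s)$. For every $S\subset\mathcal W$ there is a function $Z(\bw)$ such that, with $X=\mu(S)$,
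\begin{gather}
|Z-X|\le X/5,\qquad |\nabla_{ij}Z|\le2m,\label{eq:l1}\\
\textstyle\sum_{i,j}p_{ij}(\nabla_{ij}Z)^2\le7mZ,\label{eq:l2}\\
\big|\cL Z-\kappa\beta(\bar F-\bar F_S)Z\big|\le Z/T.\label{eq:l3}
\end{gather}
When $X=0$, we have $Z=\cL Z=0$.
\end{lemma}

\begin{proof}
Let $\xi_j=\Ind(w_j\in S)$. In \eqref{eq:D} take $g_i(x,y)=\Ind(x\in S)(f_i(y)-f_i(x))$, and set
\[
\Phi=\int_0^{2s}D_t\,dt,\qquad Z=X+\Phi .
\]

\emph{Size and jumps.} Let
\[
N_{kl}=\int_0^{2s}\sum_i\pi_i\Prob_i(Y_t=k,\,Y'_t=l,\,M>t)\,dt .
\]
Under $\sum_i\pi_i\Prob_i$ each walk is stationary. So the $k$th row sum and the $k$th column sum of $(N_{kl})$ are at most $2s\pi_k$.

The function $\Phi$ is a sum over $k\ne l$ of terms that depend on $(w_k,w_l)$. The $(k,l)$ term has absolute value at most $\beta N_{kl}\xi_k$, and changing $w_l$ changes it by at most the same amount. Thus $|\Phi|\le2\beta sX$ and
\[
|\nabla_{ij}\Phi|\le2\beta s\pi_i(\xi_i+\xi_j)+\beta\sum_kN_{ki}\xi_k .
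\]
Since $\pi^\top\bA=\pi^\top$, it follows that
\begin{equation}\label{eq:jumps}
|\nabla_{ij}\Phi|\le6\beta sm,\qquad\sum_{i,j}a_{ij}|\nabla_{ij}\Phi|\le6\beta sX.
\end{equation}
Also $|\nabla_{ij}X|\le m$ and $\sum a_{ij}|\nabla_{ij}X|\le2X$. Now $\beta s\le1/10$ gives \eqref{eq:l1}. As $p_{ij}\le1.2a_{ij}$, the sum in \eqref{eq:l2} is at most $1.6m\cdot1.2\cdot2.6X\le7mZ$.

\emph{Drift.} We have $\cL X=\sum\pi_i(p_{ij}-a_{ij})\xi_j$, so \eqref{eq:exp} gives $|\cL X-D_0|\le\beta^2X$. By \eqref{eq:dual}, $\cL_0\Phi=D_{2s}-D_0$. By \eqref{eq:exp} and \eqref{eq:jumps}, $|(\cL-\cL_0)\Phi|\le12\beta^2sX$. Therefore
\begin{equation}\label{eq:a}
|\cL Z-D_{2s}|\le13\beta^2sX .
\end{equation}

Define $\widehat D$ like $D_{2s}$, with the event $\{M>s\}$ in place of $\{M>2s\}$. Given the walks up to time $s$, the law of $(Y_{2s},Y'_{2s})$ has density within $3/K\le3m$ of one relative to $\pi\otimes\pi$. Hence, by \eqref{eq:weights},
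\begin{equation}\label{eq:b}
|\widehat D-\kappa\beta(\bar F-\bar F_S)X|\le3\beta mX .
\end{equation}

The difference $D_{2s}-\widehat D$ comes from walks that meet during $[s,2s]$ and have $\xi_{Y_{2s}}=1$. Let $J$ count the rings of $Y$ in this interval. Both walks have law at most $2\pi$ there. By \eqref{eq:hit}, the probability of meeting, given $Y$, is at most $2m(1+J+s)$. For a stationary walk, the endpoint has law $\pi$ given the number of rings. So $\E_i[(1+J+s)\xi_{Y_{2s}}]\le2(1+2s)X$, and
\begin{equation}\label{eq:c}
|D_{2s}-\widehat D|\le12\beta msX .
\end{equation}

Replacing $X$ by $Z$ in the main term of \eqref{eq:b} costs at most $2\beta^2sX$. Add this to \eqref{eq:a}--\eqref{eq:c} and use $m\le\beta$. The total error is at most $30\beta^2sX\le Z/T$.
\end{proof}

\begin{theorem}[Neighbor-best is global-best]\label{th:select}
Let $10s\le\tau\le1/m$ and $\rho\in(0,1)$, and set
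\begin{equation}\label{eq:par}
T=\frac{\tau^2}{40s},\qquad\Delta=\frac{80s}{\kappa\tau}\log\frac5{\pi_{\min}\rho}.
\end{equation}
Run \eqref{eq:rule} from any initial models. For every $u\in\mathbb R$, with probability at least
\begin{equation}\label{eq:main}
1-\exp\Big(-\frac{\mu_0(F_\omega\le u)}{70mT}\Big)-\rho,
\end{equation}
every device has $F_\omega(w_i)\le u+\Delta$ at all times $t\ge T$.
\end{theorem}

\begin{proof}
Let $I_t=\kappa\beta\int_0^t(\bar F-u)_+\,dt'$. We show that the good models keep $I_T$ small, and that the bad models die out when $I_T$ is small.

Apply Lemma~\ref{lem} to $S=\{F_\omega\le u\}$. For a sublevel set, $\bar F_S\le\min\{u,\bar F\}$. So \eqref{eq:l3} gives $\cL Z\ge(\dot I_t-1/T)Z$. For $t\le T$ put
\[
\theta_t=\frac{\exp(2t/T-I_t)}{56mT}\le\frac{e^{-I_t}}{7mT}.
\]
Since $T\ge2$, inequality \eqref{eq:mgf} applies. With \eqref{eq:l2}, the drift of $e^{-\theta_tZ_t}$ is at most
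\[
\theta_tZ_te^{-\theta_tZ_t}\Big[\Big(\dot I_t-\frac2T\Big)-\Big(\dot I_t-\frac1T\Big)+7m\theta_t\Big]\le0 .
\]
Thus
\[
\E e^{-\theta_TZ_T}\le e^{-\theta_0Z_0}\le e^{-\mu_0(S)/(70mT)}.
\]
On the event $\mathcal A=\{e^{-I_T}\le m\rho/2\}$ we have $\theta_TZ_T\le\rho/2$. Hence $\Ind(\mathcal A)\le e^{-\theta_TZ_T}+\rho/2$, and
\begin{equation}\label{eq:A}
\Prob(\mathcal A)\le e^{-\mu_0(S)/(70mT)}+\rho/2 .
\end{equation}

Next let $Z'$ be the function of Lemma~\ref{lem} for $S'=\{F_\omega>u+\Delta\}$. By \eqref{eq:l3},
\[
Z'_t\exp(-I_t+\kappa\beta\Delta t-t/T)
\]
is a nonnegative supermartingale, with initial value at most $1.2$. Suppose that $\mathcal A$ fails and some device holds a model in $S'$ at time $T$. Since $\kappa\beta\Delta T=2\log(5/(\pi_{\min}\rho))$, the supermartingale is then at least
\[
0.8\,\pi_{\min}\cdot\frac{m\rho}2\cdot\frac{25}{e\,\pi_{\min}^2\rho^2}\ge\frac3\rho .
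\]
By Markov's inequality, this has probability at most $\rho/2$. Together with \eqref{eq:A}, this proves the claim at time $T$. A model that has disappeared never returns, so the claim holds at all later times.
\end{proof}

\noindent\textbf{Remark.} Consider a server that draws a Poisson number of models from $\mu_0$, with mean $1/(70mT)$, evaluates $F_\omega$ exactly and broadcasts the best one. It misses level $u$ with probability equal to the exponential in \eqref{eq:main}. The swarm matches this server up to $\Delta$ and $\rho$. On a balanced network with constant $\kappa$, it selects the best of about $K\Delta^2/s$ models in time about $s/\Delta^2$, up to logarithms.

\subsection{Global Convergence}
We compare SDSL with a single \emph{reference run}. This run draws $w\sim\nu$ and applies $\Psi_{i_1},\dots,\Psi_{i_H}$, where $(i_h)$ is the stationary chain that moves from $j$ to $i$ with probability $\pi_ia_{ij}/\pi_j$. With gradient updates it is random-walk SGD, which trains on data from across the network \cite{even}.

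\begin{theorem}[Global convergence]\label{th:global}
Run Algorithm~\ref{alg} with the parameters of Theorem~\ref{th:select}, and assume $\Delta\le1/2$. Let the reference run end in $\{F_\omega\le u\}$ with probability at least $q>0$, and set
\[
p=\frac16\min\Big\{1,\frac q{70m(H+T)}\Big\}.
\]
Let $U_r$ be the largest value of $F_\omega$ among the incumbents after round $r$. Then, for every $r$,
\begin{equation}\label{eq:global}
\Prob(U_r>u+4\Delta)\le(1-p)^r+\frac{\rho+e^{-1/(280mT)}}p .
\end{equation}
\end{theorem}

\begin{proof}
The bound improves with $q$, so we may take $q$ to be the exact probability. Condition on the past and consider round $r+1$. Theorem~\ref{th:select} applies to the marked models, with objective $\widetilde F=F_\omega/2+\Delta\,\Ind(\text{new})$. Put $\theta=1/(70mT)$.

\emph{Retention.} The incumbents that enter selection have $\widetilde F\le U_r/2$. Their mass $X'$ satisfies
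\[
\E e^{-\theta X'}=\prod_i\frac{1+e^{-\theta\pi_i}}2\le e^{-\theta/4},
\]
because $\theta\pi_i\le1$. So, except with probability $\rho'=\rho+e^{-\theta/4}$, every survivor has $\widetilde F\le U_r/2+\Delta$. For a new survivor this means $F_\omega\le U_r$, and old survivors satisfy that already. Hence $\Prob(U_{r+1}>U_r)\le\rho'$.

\emph{Progress.} Let $\zeta_i$ indicate that device $i$ enters an explorer that has received $H$ updates and has $F_\omega\le u$. Let $X=\sum_i\pi_i\zeta_i$ and $x=\E X$.

Trace the explorer of a device $i\sim\pi$ backward in time. Its ancestry is a stationary walk with $J\sim\mathrm{Poisson}(H)$ rings. Given $J$, the updating devices, read forward, form the stationary chain of the reference run. So $\E[\zeta_i\mid J]=\frac q2\Ind(J\ge H)$. Since $\Prob(J\ge H)\ge1/2$, we get $q/4\le x\le q/2$.

Two ancestries use disjoint randomness until they meet. We can therefore couple the ancestry of a second device $j\sim\pi$ with an independent copy, so that the two agree unless that copy meets the ancestry of $i$. By \eqref{eq:hit},
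\[
\E X^2\le x^2+m\,\E[\zeta_i(1+J+H)]\le x^2+2xm(1+2H).
\]
Take $\theta'=6p/q$. Then $\theta'\le\theta$, $\theta'x\le1/2$ and $\theta'm(1+2H)\le1/35$. Thus
\[
\E e^{-\theta X}\le1-\theta'x+\tfrac12\theta'^2\,\E X^2\le1-0.7\,\theta'x\le1-p .
\]
The explorers counted by $X$ have $\widetilde F\le u/2+\Delta$. Theorem~\ref{th:select} now gives $\Prob(U_{r+1}>u+4\Delta)\le1-p+\rho$.

\emph{Recursion.} Use progress when $U_r>u+4\Delta$ and retention otherwise. The probabilities $P_r=\Prob(U_r>u+4\Delta)$ then satisfy $P_{r+1}\le(1-p)P_r+\rho'$, which yields \eqref{eq:global}.
\end{proof}

\begin{corollary}[Linear speedup]\label{cor:rate}
Let $\epsilon,\gamma\in(0,1/2)$ and $L=\log\frac{H+2}{\pi_{\min}q\gamma}$. Suppose that
\begin{equation}\label{eq:size}
1/m\ge CsL^3/(\kappa\epsilon)^2 .
\end{equation}
Then the temperatures can be scaled so that $T=\mathcal O(sL^2/(\kappa\epsilon)^2)$, and every round $r$ that ends after time
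\begin{equation}\label{eq:time}
C\Big(H+T+\frac{m(H+T)^2}q\Big)\log\frac1\gamma
\end{equation}
has $U_r\le u+\epsilon$ with probability at least $1-\gamma$. In particular:
\begin{enumerate}
\item Let $\bA$ be vertex-transitive, with $\lambda=\|\bA-\frac1K\one\one^\top\|$ bounded away from one, and use a common temperature. Then $F_\omega=F$, condition \eqref{eq:size} holds once $K$ exceeds $\widetilde{\mathcal O}(\epsilon^{-2})$, and the time is
\[
\widetilde{\mathcal O}\Big(H+\epsilon^{-2}+\frac{(H+\epsilon^{-2})^2}{Kq}\Big).
\]
\item Fix any strongly connected network, take $\tau_i\propto\pi_i$, and let $q$ refer to $\{F\le u\}$. If each device runs $n=\widetilde{\mathcal O}(\epsilon^{-2})$ virtual devices, the conclusion holds with $F\le u+3\epsilon$ for all incumbents. Here the hidden constants depend on the network.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\rho=\gamma q/(1260(1+H))$, and choose $\tau$ so that $4\Delta=\epsilon$. Then $T$ is as stated, and $40s\le\tau\le T$. Condition \eqref{eq:size} gives $e^{-1/(280mT)}\le\rho$ and $mT\le1$. Hence $\tau\le1/m$ and $p\ge q/(420(1+H))$. The last term of \eqref{eq:global} is at most $2\gamma/3$. So $p^{-1}\log(3/\gamma)$ rounds suffice, which gives \eqref{eq:time}.

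1) We have $|KR_t(i,j)-1|\le Ke^{-(1-\lambda)t}$, so $s\le2\log K/(1-\lambda)$. For every vector $\mathbf x$,
\begin{align*}
\sum_{i,j,k}a_{ij}a_{ik}(x_j-x_k)^2&=2\|\mathbf x\|^2-2\|\bA\mathbf x\|^2\\
&\ge\frac{1-\lambda^2}K\sum_{j,k}(x_j-x_k)^2 .
\end{align*}
Apply this to the indicator of each tag in Section~II-B, sum over tags and take expectations. With \eqref{eq:hit}, this gives $\kappa\ge(1-\lambda^2)(1-(1+2s)/K)$.

2) The virtual network has matrix $\bA\otimes\frac1n\one\one^\top$, Perron weights $\pi_i/n$ and the same reference run. The maximum in \eqref{eq:s} increases by at most $ne^{-t}/\pi_{\min}$, so its mixing time is $s_n=\mathcal O(\log n)$. At the start and at each jump, two walks meet with probability at most $1/n$. So every escape probability is at least $1-(1+2s_n)/n$. It follows that $\kappa\to K\pi_{\min}$ and $\sup|F_\omega-F|=\mathcal O(n^{-1}\log n)$. The stated $n$ therefore gives both \eqref{eq:size} and $\sup|F_\omega-F|\le\epsilon$. Apply the first claim at level $u+\epsilon$.
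\end{proof}

\noindent\textbf{Remark.} If $F$ is continuous and $\nu$ has full support, then $H=0$ gives $q>0$ for every $u>\inf F$. So the guarantee is global and has no heterogeneity floor. For $H=0$ the factor $1/(Kq)$ is the best possible at one draw per device per unit time, since order $1/q$ draws are needed to see a good model at all. Scoring every candidate on every device would instead cost each device order $1/q$ evaluations.

\subsection{Slowly Mixing Networks}
Theorem~\ref{th:select} needs $s\ll K$, which fails on a planar grid. The next result only needs two walks to mix before they meet. This type of condition comes from the theory of the neutral voter model \cite{cox,oliveira}. For vertex-transitive $\bA$, define
\[
\chi=\inf_{t\ge0}\big\{\Prob_{\pi\otimes\pi}(M\le t+1)+d(t)\big\},
\]
where $d(t)=\sum_j|R_t(1,j)-1/K|$. Note that $\chi\ge1/K$. By strong connectivity, selection almost surely ends in consensus on some model $w_\infty$.

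\begin{theorem}[Mixing before meeting]\label{th:meet}
Let $\bA$ be vertex-transitive with $a_{ii}=\alpha$. Use the common temperature $\tau=K/b$, where $b\ge1$. For all initial models, all $u$ and all $\Delta\in(0,1]$,
\[
\Prob\big(F(w_\infty)\ge u+\Delta\big)\le e^{-\alpha b\Delta\mu_0(F\le u)/4}+Cb^3e^{6b^2}\chi .
\]
\end{theorem}

\begin{proof}
We may assume $b^2\chi\le1/200$, since otherwise the bound is trivial. Then $K\ge200b^2$. Let $\varphi=\min\{1,(u+\Delta-F)_+/\Delta\}$ and $\varphi_i=\varphi(w_i)$. Set $X=\frac1K\sum_i\varphi_i$ and
\[
\mathcal E=\frac1K\sum_{i,j}a_{ij}(\varphi_i-\varphi_j)^2,\quad
\Gamma=\frac1K\sum_{i,j}a_{ij}\Ind(w_i\ne w_j).
\]

\emph{Step 1: splitting the drift.} By \eqref{eq:exp}, $\cL X$ is within $\beta^2\Gamma$ of
\[
\frac\beta{2K}\sum_{i,j,k}a_{ij}a_{ik}(\varphi_j-\varphi_k)\big(f_i(w_k)-f_i(w_j)\big).
\]
Write $f_i=F+h_i$. The function $\varphi$ is nonincreasing and $(1/\Delta)$-Lipschitz in $F$. Keeping only the terms with $j=i$ or $k=i$, we see that $F$ contributes at least $\alpha\beta\Delta\mathcal E$. The $h_i$ contribute $D_0$, where \eqref{eq:D} is taken with
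\[
g_i(x,y)=\tfrac12(\varphi(x)-\varphi(y))(h_i(y)-h_i(x)).
\]
Here $|g_i|\le1$ and $\sum_ig_i=0$. Let $\Phi=\int_0^\infty D_t\,dt$, which converges because $M$ has finite mean. Then $\cL_0\Phi=-D_0$, and $\Phi=0$ at consensus.

\emph{Step 2: the correction is small.} Let $\Prob^*_{kl}$ be the law of two independent walks with matrix $\bA^\top$, started at $k$ and $l$. Transposing the killed semigroup gives $\Phi=\frac\beta K\sum_{k,l}\Lambda_{w_k,w_l}(k,l)$, where
\[
\Lambda_{x,y}(k,l)=\E^*_{kl}\int_0^M\sum_ig_i(x,y)\,a_{iY_t}a_{iY'_t}\,dt .
\]
With probability $e^{-2}$, each clock rings exactly once in a unit interval. So $\sum_ia_{ik}a_{il}\le e^2\Prob^*_{kl}(M\le1)$. By the Markov property, the part of $\Lambda_{x,y}(k,l)$ accumulated before time $t$ has absolute value at most
\[
e^2\int_0^t\Prob^*_{kl}(t'<M\le t'+1)\,dt'\le e^2\Prob^*_{kl}(M\le t+1).
\]
In particular $|\Lambda_{x,y}|\le e^2$. The remaining part is $\E^*_{kl}[\Lambda_{x,y}(Y_t,Y'_t);M>t]$.

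Transitivity and $\sum_ig_i=0$ give $\sum_{k,l}\Lambda_{x,y}(k,l)=0$. Transitivity also shows that $\bA^\top$ has the same $d(t)$ as $\bA$. Hence $|\E^*_{kl}\Lambda_{x,y}(Y_t,Y'_t)|\le2e^2d(t)$, and
\[
|\Lambda_{x,y}(k,l)|\le2e^2\big(\Prob^*_{kl}(M\le t+1)+d(t)\big).
\]
By transitivity and time reversal, the average of this probability over $k$, or over $l$, is $\Prob_{\pi\otimes\pi}(M\le t+1)$. For $t$ that nearly attains $\chi$, the right side therefore has row and column sums at most $15K\chi$. Consequently
\[
|\Phi|\le15b\chi,\qquad|\nabla_{ij}\Phi|\le60\beta\chi\,\Ind(w_i\ne w_j).
\]

\emph{Step 3: an approximate supermartingale.} For $Z=X+\Phi$, Steps 1 and 2 and \eqref{eq:exp} give
\begin{align*}
K\cL Z&\ge\alpha b\Delta\mathcal E-121b^2\chi\Gamma,\\
K\textstyle\sum_{i,j}p_{ij}(\nabla_{ij}Z)^2&\le4\mathcal E+Cb^2\chi^2\Gamma .
\end{align*}
Take $\theta=\alpha b\Delta/4$ in \eqref{eq:mgf}. The terms in $\mathcal E$ cancel and $e^{-\theta Z}\le2$, so $\cL e^{-\theta Z}\le Cb^3\chi\Gamma/K$. If $F(w_\infty)\ge u+\Delta$, the final value of $Z$ is zero. The probability of this event is thus at most
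\[
e^{-\theta X_0}+Cb^2\chi+Cb^3\chi\,\E\int_0^\infty\frac\Gamma K\,dt,
\]
where $X_0\ge\mu_0(F\le u)$.

\emph{Step 4: total disagreement.} Let $Q=\sum_x\mu(\{x\})^2$. For $w_i\ne w_j$ we have $\nabla_{ij}Q=2z_{ij}/K$, where $z_{ij}=\mu(\{w_j\})-\mu(\{w_i\})+1/K\in[-1,1]$. As $\bA$ is balanced, $\sum_{w_i\ne w_j}a_{ij}z_{ij}=\Gamma$. Use \eqref{eq:exp} and the inequality $e^y-1\ge y+y^2/3$ for $|y|\le1$. This gives
\[
\cL e^{6b^2Q}\ge\frac{12b^2e^{6b^2Q}}{K^2}\sum_{w_i\ne w_j}a_{ij}\big(1-2b|z_{ij}|+2b^2z_{ij}^2\big).
\]
The bracket is at least $1/2$, so the right side is at least $\Gamma/K$. Since $Q\le1$, we get $\E\int_0^\infty(\Gamma/K)\,dt\le e^{6b^2}$, which completes the proof.
\end{proof}

\noindent\textbf{Remark.} Take the torus of side $\ell$ and fixed dimension at least two, with uniform weights on closed neighborhoods. There $d(t)\to0$ when $t/\ell^2\to\infty$. The stationary meeting time, divided by $K\log K$ in dimension two and by $K$ in higher dimensions, converges to an exponential law \cite{cox}. Hence $\chi\to0$. If $b\to\infty$ slowly enough, the failure probability tends to zero for every fixed gap and every fixed initial fraction of good models, uniformly over all losses.

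Theorems~\ref{th:select}--\ref{th:meet} use the rule only through \eqref{eq:exp}, which is preserved by averaging over a random loss. They remain valid if each activation scores the models on a single fresh validation sample with loss in $[0,1]$.

\section{Limits of Local Validation}
This section tests the assumptions on explicit networks. Each instance has two models, a better and a worse one.

\subsection{Temperature, Time and Resolution}
The \emph{two-block network} has $K$ divisible by four and two blocks of size $K/2$. Its weights are $2(1-\delta)/K$ within a block and $2\delta/K$ across blocks. It is vertex-transitive, so $F_\omega=F$ at a common temperature. Its eigenvalues are $1$, $1-2\delta$ and $0$, and $s=\Theta(\delta^{-1}\log K)$ for $\delta\le1/4$. Every weight is at most $2/K$, so $\kappa\ge1-6s/K$.

\begin{theorem}[Lower bounds]\label{th:lower}
Use a common temperature $\tau$. In each case below there are losses for which the two models differ in $F$ by $\Delta\in(0,1]$ and the stated bounds hold.
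\begin{enumerate}
\item On any balanced network, let $k$ devices start with the better model. Its expected number of holders at time $t$ is at most $k\exp((e^{\Delta/\tau}-1)t)$. It takes over with probability at most
\[
\frac{1-e^{-2k\Delta/\tau}}{1-e^{-2K\Delta/\tau}} .
\]
\item On the two-block network, let $\delta,\Delta\le c$ and $\tau\le c/(\delta\Delta)$. Let half of each block start with each model. The probability that at most $K/40$ devices hold the worse model at time $t$ is at most
\[
c^{-1}(1+Kt)\exp\big(-cK\min\{\delta,\,1/(\delta\tau^2)\}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A model with neighborhood weight $x$ and loss advantage $\tau v$ is chosen with probability
\[
\psi(x,v)=\frac{xe^v}{1-x+xe^v}.
\]
This function is increasing in both arguments.

1) We follow the isothermal argument of \cite{lhn}. Give all devices the same loss and let $v=\Delta/\tau$. Then $\psi(x,v)\le e^vx$, which gives the first bound. Also $1-\psi(x,v)\ge e^{-v}(1-x)$. In a balanced network, the weights entering and leaving any set are equal. So the rate at which the number $N_t$ of holders rises is at most $e^{2v}$ times the rate at which it falls. Thus $e^{-2vN_t}$ is a bounded submartingale, and the second bound follows by optional stopping.

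2) Let $x_1,x_2$ be the fractions of the two blocks that hold the worse model. Put $X=(x_1+x_2)/2$, $B=(x_1-x_2)/2$ and $\widehat B=(1-2\delta)B$, so that $|B|\le X$. The two blocks see the worse model with weights $X+\widehat B$ and $X-\widehat B$. Let its loss exceed that of the better model by $\Delta-h$ in block 1 and by $\Delta+h$ in block 2.

We will choose $h$ and find $V$ and $\theta$ such that $V\le2X$, $V=1/2$ initially, $\theta|\nabla_{ij}V|\le1$, $\theta=\Omega(K\min\{\delta,\beta^2/\delta\})$, and
\begin{equation}\label{eq:barrier}
\cL e^{-\theta V}\le0\quad\text{on }\{V\le1/10\}.
\end{equation}
Outside this set, $\cL e^{-\theta V}\le2Ke^{-\theta/10}$. It follows that $\E e^{-\theta V_t}\le(1+2Kt)e^{-\theta/10}$. Markov's inequality for the event $\{V_t\le1/20\}$ then proves the claim.

\emph{Case $\beta>32\delta$.} Take $h=1/2$ and $V=x_1$. For $x_1\le1/10$ and small $c$, a device in block 1 chooses the worse model with probability at least
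\[
\psi\big((1-\delta)x_1,8\delta\big)\ge(1-\delta)(1+3.6\delta)x_1\ge(1+\delta)x_1 .
\]
So the rate at which $x_1$ rises is at least $1+\delta$ times the rate at which it falls. Hence \eqref{eq:barrier} holds with $\theta=\frac K2\log(1+\delta)$.

\emph{Case $\beta\le32\delta$.} Take $h=1/128$, $v=\beta h$ and $\sigma=v(1-2\delta)/(2\delta)\le1/8$. We may assume that $K\beta^2/\delta$ exceeds a large constant, since otherwise the claim is trivial for small $c$. Then $Kv$ is also large. For $|y|\le1$ we have $\psi(x,y)=x+yx(1-x)+\mathcal O(y^2x)$. So, up to errors $\mathcal O((\beta\Delta+v^2)X)$,
\begin{align*}
\cL X&=v\widehat B(1-2X),\\
\cL B&=-2\delta B+v\big(X(1-X)-\widehat B^2\big).
\end{align*}
Set $V=X+\sigma B(1-2X)$, so that $|V-X|\le X/8$. The jumps of $X$ and $B$ have size $1/K$ and total rate $\mathcal O(KX)$. By the choice of $\sigma$, the terms $v\widehat B(1-2X)$ and $-2\sigma\delta B(1-2X)$ cancel, and
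\begin{align*}
\cL V={}&\sigma v(1-2X)\big(X(1-X)-\widehat B^2-2B\widehat B\big)\\
&+\mathcal O\big((\beta\Delta+v^2+\sigma/K)X\big).
\end{align*}
If $V\le1/10$, then $X\le1/8$ and the first term is at least $\frac38\sigma vX$. We have $\sigma v=\Theta(\beta^2/\delta)$. Relative to $\sigma vX$, the three errors are $\mathcal O(\delta\Delta\tau)$, $\mathcal O(\delta)$ and $\mathcal O(1/(Kv))$, which are all small. Thus $\cL V\ge\sigma vX/4$. Since $\sum p_{ij}(\nabla_{ij}V)^2=\mathcal O(X/K)$, inequality \eqref{eq:mgf} gives \eqref{eq:barrier} with $\theta$ a small multiple of $K\sigma v$.
\end{proof}

Consider the two-block network with a polynomial time budget, and let $K/s$ exceed a large constant. Let half of the devices start with the better model. Theorem~\ref{th:select} with $T=K/1000$ resolves gaps of order $\sqrt{s/K}\,\log K$ with probability $0.99$.

Conversely, let $\tau_0$ be a small multiple of $\sqrt{K/(\delta\log K)}$, and let $\Delta=\tau_0/(2K)$. This gap is of order $\sqrt{s/K}/\log K$. For $\tau\ge\tau_0$, part 1 bounds the success probability by $2/3$. For $\tau<\tau_0$, part 2 shows that the worse model persists with high probability. So the resolution is $\sqrt{s/K}$, within a factor $\mathcal O(\log K)$ on either side.

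For larger gaps, with $K\delta\Delta^2\gg\log K$, part 2 forces $\tau=\Omega(1/(\delta\Delta))$. Part 1 then shows that the running time and the initial number of good copies must both be $\Omega(1/(\delta\Delta^2))$. All three bounds match Theorem~\ref{th:select} up to logarithms.

\subsection{Topology and Bias}
\begin{proposition}[The ring fails]\label{prop:ring}
Take a ring of $K=100k$ devices with weights $1/3$. There is an instance with gap $0.2$ in which a tenth of the devices start with the better model, and that model dies out with probability at least $9/16$ for every choice of temperatures.
\end{proposition}

\begin{proof}
View the devices as unit cells of a circle of length $K$. On the arc $[-20k,20k]$, give the better model loss $1$ and the worse model loss $0$. Reverse these values elsewhere. The average losses are $0.4$ and $0.6$. Start the better model on $[-5k,5k]$.

At infinite temperature, its holders form an arc $[l,r]$ whose ends perform independent simple random walks until they meet. Stop when they meet or when $\max\{r,-l\}=20k$. Until then, every device that can see the better model disfavors it.Couple the actual process to this one with the same clocks and the same uniform variables. Since $\psi(x,v)\le x$ for $v\le0$, the actual holders stay inside $[l,r]$ until the stopping time.

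The process
\[
(r+l)^2-(r-l)^2+80k(r-l)
\]
is a nonnegative bounded martingale up to that time. It starts at $700k^2$, and it equals $1600k^2$ when $\max\{r,-l\}=20k$. So the latter happens with probability at most $7/16$.
\end{proof}

Finally, the escape probabilities in \eqref{eq:weights} cannot be omitted. Let
\[
\bA=\tfrac1{2K}\one\one^\top+\tfrac12\,\mathrm{diag}\big(\mathbf I_{K/2},\ \tfrac2K\one\one^\top\big),
\]
where both diagonal blocks have size $K/2$. This matrix is symmetric, so push-sum has nothing to correct. Here $\lambda=1/2$, $s=\mathcal O(\log K)$, and all off-diagonal entries are $\mathcal O(1/K)$. Hence $\eta_i\to3/4$ in the first half and $\eta_i\to1$ in the second. At a common temperature, the total weights of the two halves tend to $3/7$ and $4/7$.

Let one model have losses $(0,0.9)$ on the two halves and the other $(1,0)$, and let each start on half of the devices. The first is better for $F$ and the second is better for $F_\omega$. By Theorem~\ref{th:select} with $\tau=K^{1/3}$, the swarm adopts the second with probability tending to one. With $\tau_i\propto\eta_i$, it adopts the first.

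\section{Conclusion}
This paper shows that sampling neighbors' models from a softmax of private losses can replace global evaluation in swarm learning. It identifies the objective that is selected, determines the worst-case resolution up to logarithms, and derives global convergence with a linear speedup. The guarantees concern sampled selection at high temperature. They do not cover the averaged CD-DSL iteration, and the constants have not been tuned or tested in experiments. It remains open whether mixing before meeting is also necessary on every vertex-transitive network.

\end{document}
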